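\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\textup{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Convergence Rates of Functional Learning in Conditional Stochastic Optimization without the {\L}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $\Eb\{g(\Eb[f(X,Y,\beta)\mid X])\}$ from $N$ independent pairs $(X,Y)$, with the conditional expectation represented by a parametric model. Smith and Ruszczy\'nski proved the rate $\Oc(1/\sqrt N)$ for the squared gradient norm plus the model error. Their result needs a uniform {\L}ojasiewicz condition, and it holds in expectation only for linear models. We analyze a method that refits the model on one stored sample and adds Gaussian noise to the quantities taken from the fit. If the conditional variance and the parameters of the exact model are bounded, the {\L}ojasiewicz condition can be removed. For linear models we obtain $\Oc(1/\sqrt N)$ with a constant free of the number of decision variables, the number of features, and the spectrum of the Gram matrix; this order is minimax optimal. For Lipschitz nonlinear models with $n_\theta$ parameters we obtain $\Oc(N^{-1/2}+n_\theta\ln N/N)$, and $\Oc(N^{-2/3}+n_\theta\ln N/N)$ under additional smoothness of $f$ and $g$. All bounds hold in expectation. Under the original assumptions alone, we obtain $\Oc(1/\sqrt N)$ in expectation for nonlinear models.
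\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{equation}\label{eq:CO}
\min_{\beta\in\Rb^{n_\beta}} G(\beta)\triangleq\Eb\big\{g(F(X,\beta))\big\},\qquad F(X,\beta)\triangleq\Eb[f(X,Y,\beta)\mid X],
\end{equation}
with a function $f$ taking values in $\Rb^{n_f}$ and a nonlinear function $g:\Rb^{n_f}\to\Rb$. The inner expectation scores the decision $\beta$ in the context $X$, and $g$ converts the score into a loss. Instrumental variable regression is a standard instance \cite{newey}.

Much of the theory presumes that $Y$ can be drawn repeatedly for a given $X$. Ref.\ \cite{hu-saa} treats the sample average approximation in that setting, and Ref.\ \cite{hu-bsgd} treats biased stochastic gradients. We assume access only to $N$ independent copies of the pair $(X,Y)$.

For such data, Ref.\ \cite{dai} handles convex $g$ by duality. Ref.\ \cite{ry} allows nonconvex problems by learning $F(\cdot,\beta)$ with a model $\varPsi(\cdot,\theta)$, $\theta\in\Rb^{n_\theta}$, whose error is
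\[
Q(\beta,\theta)\triangleq\tfrac12\,\Eb\|F(X,\beta)-\varPsi(X,\theta)\|^2 .
\]
The work closest to ours is that of Smith and Ruszczy\'nski \cite{sr}, who bound a weighted version of
\[
V(\beta,\theta)\triangleq Q(\beta,\theta)+\|\nabla G(\beta)\|^2
\]
for simultaneous stochastic gradient steps in $\beta$ and $\theta$. They obtain $\Eb V=\Oc(1/\sqrt N)$ for the \emph{linear architecture}
\begin{equation}\label{eq:linear}
\varPsi(x,\theta)=\Phi(x)^\top\theta
\end{equation}
\cite[Thm.\ 4.6]{sr}, and the same order in probability for smooth nonlinear models \cite[Thm.\ 4.8]{sr}. Both theorems require the {\L}ojasiewicz condition $Q\le M\|\nabla_\theta Q\|^2$ at all points. For nonlinear models, this excludes every stationary point of $Q(\beta,\cdot)$ that is not a global minimum. For linear models with linearly independent features, it makes the bound at least of order $n_\theta/\sqrt N$ (Remark \ref{r:M}).

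A different line of research views \eqref{eq:CO} as a functional bilevel problem \cite{petrulionyte}. Ref.\ \cite{kbo} bounds the gradient error uniformly over a compact set of decisions, for a kernel model with fixed regularization. Ref.\ \cite{obigrad} uses an orthogonalized gradient for a quadratic outer loss, with an additional model of $\nabla_\beta F$, and can reach the parametric rate. These bounds may decay faster in $N$ than ours, but their constants depend on $n_\beta$ and on the decision set. We seek, as \cite{sr} does, bounds for general smooth $g$ that do not involve $n_\beta$.

Our main result (Theorem \ref{t:main}) reduces \eqref{eq:CO} to a regression problem at one fixed $\beta$. If that problem can be solved with error $\rho$ and exponentially high confidence, then $\Eb\|\nabla G\|^2=\Oc(1/\sqrt N+\rho)$. This has the following consequences, all in expectation.
\begin{enumerate}[label=(\roman*)]
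\item For linear models with bounded features and coefficients, the rate is $\Oc(1/\sqrt N)$, with no {\L}ojasiewicz condition and no dependence on $n_\theta$ (Theorem \ref{t:linear}). No estimator has a better order (Theorem \ref{t:lower}).
\item For models that are merely Lipschitz in $\theta$, the rate is $\Oc(N^{-1/2}+n_\theta\ln N/N)$, again with no {\L}ojasiewicz condition (Theorem \ref{t:nonlinear}). With smoother $f$ and $g$, a variance-reduced version replaces $N^{-1/2}$ by $N^{-2/3}$ (Theorem \ref{t:vr}).
\item Under the assumptions of \cite{sr} alone, the rate is $\Oc(1/\sqrt N)$ for nonlinear models (Theorem \ref{t:loj}).
\end{enumerate}
In (i) and (ii) the conditional variance of $f$ must be bounded almost surely, whereas \cite{sr} bounds only its mean.

The difficulty is that the regression target changes with $\beta$. Fitting on new data in each of $T$ iterations leaves $N/T$ pairs per fit. In case (i) this gives a bound of order $1/T+\sqrt{T/N}$, which is at best $N^{-1/3}$. Fitting on the same data every time makes the targets depend on those data. We reuse the data and control the dependence by adding noise. That idea comes from adaptive data analysis \cite{dwork,russo}, and the comparison of a noisy trajectory with a reference trajectory is familiar from generalization theory \cite{pensia,negrea}. The point specific to our argument is that the divergence between the two trajectories is bounded by the regression error itself. Noise of constant variance then suffices, and reuse costs only a constant factor.

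As in \cite{sr}, we count observed pairs. The price of the improvement is memory and computation: our method stores half of the data and solves a regression problem in every iteration. This is a convex least squares problem in case (i) with sub-Gaussian noise, and a gradient descent in case (iii). In the remaining cases we search a finite net of exponential size and make no claim of computational efficiency.

\section{Assumptions and Basic Properties}
Vectors carry the Euclidean norm and matrices the Frobenius norm; bounds in the operator norm convert at the cost of a factor $\sqrt{n_f}$. All maps are Borel, $F$ is defined through a regular conditional distribution, and $\nabla_\beta f$ is an $n_\beta\times n_f$ matrix. We fix a starting point $\beta^0$ and a finite number $\Delta>0$ with $G(\beta^0)-\inf G\le\Delta$. The constants below are positive and may be used by the method.

Two assumptions are in force throughout. They follow from those bearing the same labels in \cite{sr}.
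\begin{enumerate}[label=\textbf{(A\arabic*)},series=A]
\item\label{A1} The function $g$ is differentiable, $\|\nabla g\|\le L_g$, and $\nabla g$ is $L_{\nabla g}$-Lipschitz.
\item\label{A2} The gradient $\nabla_\beta f(x,y,\cdot)$ exists, is bounded by $L_f(x,y)$, and is $L_{\nabla f}(x,y)$-Lipschitz, where $\Eb[L_f(X,Y)^2]\le\overline L_f^2$ and $\Eb[L_{\nabla f}(X,Y)]\le\overline L_{\nabla f}$. In addition, $\Eb\|f(X,Y,\beta^0)\|^2<\infty$, and $\Eb\|f(X,Y,\beta)-F(X,\beta)\|^2\le\sigma_f^2$ for all $\beta$.
\end{enumerate}

\begin{lemma}[cf.\ \cite{sr}]\label{l:G}
We have $\nabla G(\beta)=\Eb[\nabla_\beta f(X,Y,\beta)\nabla g(F(X,\beta))]$, and $\nabla G$ is Lipschitz with the constant $L_{\nabla G}\triangleq L_g\overline L_{\nabla f}+L_{\nabla g}\overline L_f^2$.
\end{lemma}
\begin{proof}
Dominated convergence and the tower property give the formula. The function $F(X,\cdot)$ is Lipschitz with the constant $\Eb[L_f\mid X]$. Changing $\beta$ in one factor at a time gives the Lipschitz constant $L_g\Eb[L_{\nabla f}]+L_{\nabla g}\Eb\big[L_f\,\Eb[L_f\mid X]\big]\le L_{\nabla G}$.
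\end{proof}

The other two assumptions of \cite{sr} are needed in only one of our theorems, Theorem \ref{t:loj}.
\begin{enumerate}[resume*=A]
\item\label{A3} The gradient $\nabla_\theta\varPsi(x,\cdot)$ exists, is bounded by $L_\varPsi$, and is $L_{\nabla\varPsi}(x)$-Lipschitz, where $\Eb[L_{\nabla\varPsi}(X)^2]\le\overline L_{\nabla\varPsi}^2$. For some $\theta_0$, $\Eb\|\varPsi(X,\theta_0)\|^2<\infty$.
\item\label{A4} For all $\beta$ and $\theta$, $Q(\beta,\theta)\le M\|\nabla_\theta Q(\beta,\theta)\|^2$.
\end{enumerate}
Elsewhere we replace them by the following conditions. Here $T$ is the number of iterations, and
\[
\Bb\triangleq\big\{\beta:\ \|\beta-\beta^0\|^2\le2\Delta T/L_{\nabla G}\big\}
\]
is a ball that will contain all iterates.
\begin{enumerate}[label=\textbf{(B\arabic*)},series=B]
\item\label{B1} For every $\beta$, $\Eb\big[\|f(X,Y,\beta)-F(X,\beta)\|^2\mid X\big]\le\sigma^2$ a.s.
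\item\label{B2} The functions $\varPsi(x,\cdot)$ are $L_\varPsi$-Lipschitz. For every $\beta\in\Bb$ there is $\bar\theta(\beta)$ with $\|\bar\theta(\beta)\|\le B$ and $F(X,\beta)=\varPsi(X,\bar\theta(\beta))$ a.s.
\end{enumerate}
The number $B$ may grow with $\Bb$, and our bounds display the dependence on it. Condition \ref{B2} is weaker than the {\L}ojasiewicz condition.

\begin{lemma}\label{l:B2}
Assumptions \textup{\ref{A3}} and \textup{\ref{A4}} imply \textup{\ref{B2}} with $B=\|\theta_0\|+2\sqrt{MH_0}$, where $H_0\triangleq1+2Q(\beta^0,\theta_0)+2\overline L_f^2\Delta T/L_{\nabla G}$.
\end{lemma}
\begin{proof}
For $\beta\in\Bb$, the triangle inequality in $L^2$ gives $Q(\beta,\theta_0)\le H_0$. Along the flow $\dot\theta=-\nabla_\theta Q(\beta,\theta)$ started at $\theta_0$, and while $Q>0$, Assumption \ref{A4} gives $\frac{d}{dt}Q\le-Q/M$ and $\frac{d}{dt}\sqrt Q\le-\|\dot\theta\|/(2\sqrt M)$. The flow thus has length at most $2\sqrt{MH_0}$ and converges to a zero of $Q(\beta,\cdot)$.
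\end{proof}

\begin{remark}\label{r:M}
For \eqref{eq:linear} with $\|\Phi(x)\|\le L_\varPsi$, let $\Sigma\triangleq\Eb[\Phi(X)\Phi(X)^\top]$. Under \ref{A4}, every nonzero eigenvalue of $\Sigma$ is at least $1/(2M)$. Since $\operatorname{tr}\Sigma\le L_\varPsi^2$, this forces $M\ge\operatorname{rank}(\Sigma)/(2L_\varPsi^2)$. The method of \cite{sr} scales its $\theta$-direction by a factor of order at least $M$, so the variance constant in \cite[Thm.\ 4.6]{sr} is of order at least $M^2$. With the best stepsize and the other constants fixed, the resulting bound on $\Eb\|\nabla G\|^2$ is of order at least $M/\sqrt N$.
\end{remark}

\begin{example}
In the logistic instrumental variable problem of \cite[Sec.\ 2]{sr}, the instrument takes $d$ values with probabilities $p_1,\dots,p_d$, the model is tabular, and $|f|\le1$. There $M=1/(2\min_jp_j)\ge d/2$. Conditions \ref{B1} and \ref{B2} hold with $\sigma=L_\varPsi=1$ and $B=\sqrt d$. Theorem \ref{t:nonlinear} bounds $\Eb\|\nabla G\|^2$ by $\Oc(1/\sqrt N+d\ln(Nd)/N)$, however rare some values of the instrument are.
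\end{example}

Because $\nabla g$ is bounded, it is enough to control the truncated error
\[
Q_c(\beta,\theta)\triangleq\tfrac12\,\Eb\min\big\{\|F(X,\beta)-\varPsi(X,\theta)\|^2,c^2\big\},\qquad Q_\infty=Q .
\]
Indeed, for $c\ge c_g\triangleq2L_g/L_{\nabla g}$, Assumption \ref{A1} gives
\begin{equation}\label{eq:trunc}
\Eb\big\|\nabla g(\varPsi(X,\theta))-\nabla g(F(X,\beta))\big\|^2\le\min\big\{2L_{\nabla g}^2Q_c(\beta,\theta),\,4L_g^2\big\}.
\end{equation}

\section{Method}
Let $N=2n\ge4$. We store $n$ pairs as $\Dc=\{(\tilde X_i,\tilde Y_i)\}_{i\le n}$. The other pairs $(X^i,Y^i)$, $i\le n$, form a stream and are used in one iteration each. A \emph{fitting rule} is a map $(\Dc,\beta)\mapsto\hat\theta(\Dc,\beta)$.

\begin{definition}\label{d:accurate}
A fitting rule is \emph{$(\rho,v)$-accurate at level $c$} if, for every fixed $\beta\in\Bb$,
\[
\Pb\big[2Q_c(\beta,\hat\theta(\Dc,\beta))>\rho\big]\le\e^{-n\rho/v}.
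\]
\end{definition}
The definition concerns one regression problem at a time; there is no supremum over $\beta$ inside the probability.

Choose a batch size $b$ with $bT\le n$ and a noise level $s>0$. Let $\zeta^1,\zeta^2,\dots$ be standard normal vectors, independent of each other and of the data. Iteration $k=0,\dots,T-1$ takes the set $I_k$ of the next $b$ indices of the stream and computes
\begin{equation}\label{eq:direction}
\begin{gathered}
\theta^k=\hat\theta(\Dc,\beta^k),\qquad a^i=\nabla g(\varPsi(X^i,\theta^k))+s\zeta^i\quad(i\in I_k),\\
\tilde d^k=\frac1b\sum_{i\in I_k}\nabla_\beta f(X^i,Y^i,\beta^k)\,a^i .
\end{gathered}
\end{equation}
It then makes the step
\begin{equation}\label{eq:step}
\beta^{k+1}=\beta^k-\tau\frac{\tilde d^k}{\|\tilde d^k\|},\qquad\tau\triangleq\sqrt{\frac{2\Delta}{L_{\nabla G}T}},
\end{equation}
with $0/0=0$. All iterates lie in $\Bb$. The output is $(\beta^S,\theta^S)$, where $S$ is drawn uniformly from the set
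\begin{equation}\label{eq:S}
\Big\{k<T:\ \|\tilde d^k\|\le\frac2T\sum_{j<T}\|\tilde d^j\|\Big\}.
\end{equation}
The stored sample influences the points $\beta^k$ only through the noisy vectors $a^i$.

\section{Convergence Rate Analysis}

\subsection{Descent estimate}
\begin{lemma}\label{l:descent}
For arbitrary random directions $\tilde d^k$, the rules \eqref{eq:step} and \eqref{eq:S} give
\[
\Eb\|\nabla G(\beta^S)\|^2\le\frac{24L_{\nabla G}\Delta}{T}+18\max_{k<T}\Eb\|\tilde d^k-\nabla G(\beta^k)\|^2 .
\]
\end{lemma}
\begin{proof}
Put $\epsilon_k=\|\tilde d^k-\nabla G(\beta^k)\|$ and $\bar\epsilon=\frac1T\sum_{k<T}\epsilon_k$. By Lemma \ref{l:G},
\[
G(\beta^{k+1})\le G(\beta^k)-\tau\|\tilde d^k\|+\tau\epsilon_k+\tfrac12L_{\nabla G}\tau^2 .
\]
Summation gives $\frac1T\sum_k\|\tilde d^k\|\le\sqrt{2L_{\nabla G}\Delta/T}+\bar\epsilon$, and hence
\[
\|\nabla G(\beta^S)\|^2\le\big(\|\tilde d^S\|+\epsilon_S\big)^2\le3\big(8L_{\nabla G}\Delta/T+4\bar\epsilon^2+\epsilon_S^2\big).
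\]
The set \eqref{eq:S} has at least $T/2$ elements, so $\Eb\epsilon_S^2\le2\max_k\Eb\epsilon_k^2$. By convexity, $\Eb\bar\epsilon^2\le\max_k\Eb\epsilon_k^2$.
\end{proof}

\subsection{Reuse of the stored sample}
We state the key lemma abstractly, because it will be applied to two methods. Let $u$ range over a Borel set of \emph{queries}. Let $a(x,u)$ be a vector-valued target and $\hat a(x,u,\Dc)$ an estimate of it. In round $i$, for at most $n$ rounds, a query $u^i$ is chosen as a function of $(X^j,Y^j,a^j)_{j<i}$. Then the pair $(X^i,Y^i)$ is revealed, together with
\[
a^i=\hat a(X^i,u^i,\Dc)+s\zeta^i .
\]
In this subsection $\Dc$ may have any distribution, provided it is independent of the stream and of the noise.

\begin{lemma}\label{l:reuse}
Suppose $\|\hat a-a\|\le s$ everywhere. Let $\Gc$ be a measurable set of pairs $(\Dc,u)$ such that
\begin{align*}
&\int\|\hat a(x,u,\Dc)-a(x,u)\|^2\,P_X(dx)\le K^2\rho&&\text{whenever }(\Dc,u)\in\Gc,\\
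&\Pb[(\Dc,u)\notin\Gc]\le\e^{-n\rho/v}&&\text{for every fixed }u .
\end{align*}
If $s^2\ge4vK^2$, then $\Pb\big[(\Dc,u^i)\notin\Gc\text{ for some }i\big]\le n\,\e^{-n\rho/(4v)}$.
\end{lemma}
\begin{proof}
Regard $\Pb$ as the law of $\Dc$ and $(X^i,Y^i,a^i)_i$. Let $\Pb^\circ$ be their law when the answers are $a^i=a(X^i,u^i)+s\zeta^i$ instead. Under $\Pb^\circ$ the queries are independent of $\Dc$, and therefore
\begin{equation}\label{eq:ideal}
\Pb^\circ[(\Dc,u^i)\notin\Gc]\le\e^{-n\rho/v}.
\end{equation}
Let $\mathcal F_i$ be generated by $\Dc$ and the first $i$ rounds, and put $\delta_j=\hat a(X^j,u^j,\Dc)-a(X^j,u^j)$. The density of $\Pb$ with respect to $\Pb^\circ$ on $\mathcal F_i$ is
\[
\Lambda_i=\prod_{j\le i}\exp\Big(\frac{\langle\delta_j,\,a^j-a(X^j,u^j)\rangle}{s^2}-\frac{\|\delta_j\|^2}{2s^2}\Big).
\]
We integrate over the Gaussian noise and use $\e^t\le1+2t$ for $t\in[0,1]$. On the event $\{(\Dc,u^j)\in\Gc\}\in\mathcal F_{j-1}$ this gives
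\[
\Eb^\circ\big[(\Lambda_j/\Lambda_{j-1})^2\mid\mathcal F_{j-1}\big]=\Eb^\circ\big[\e^{\|\delta_j\|^2/s^2}\mid\mathcal F_{j-1}\big]\le1+\frac{2K^2\rho}{s^2}\le\e^{\rho/(2v)} .
\]
Let $E_j\in\mathcal F_{j-1}$ be the event that $(\Dc,u^l)\in\Gc$ for all $l\le j$, and let $E_0$ be the sure event. By induction, $\Eb^\circ[\Lambda_j^2\ind_{E_j}]\le\e^{j\rho/(2v)}$. The event $E_{i-1}\setminus E_i$ belongs to $\mathcal F_{i-1}$, so the Cauchy--Schwarz inequality and \eqref{eq:ideal} yield
\[
\Pb[E_{i-1}\setminus E_i]=\Eb^\circ\big[\Lambda_{i-1}\ind_{E_{i-1}}\ind_{\{(\Dc,u^i)\notin\Gc\}}\big]\le\e^{n\rho/(4v)}\,\e^{-n\rho/(2v)} .
\]
Summing over $i$ completes the proof.
\end{proof}

\begin{theorem}\label{t:main}
Suppose \textup{\ref{A1}} and \textup{\ref{A2}} hold, and the fitting rule is $(\rho,v)$-accurate at a level $c\in[c_g,\infty]$. Run the method with $s^2=4(L_g^2+vL_{\nabla g}^2)$, and put $p=n\,\e^{-n\rho/(4v)}$. Then
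\begin{gather}
\Pb\Big[\max_{k<T}2Q_c(\beta^k,\theta^k)>\rho\Big]\le p,\label{eq:mainQ}\\
\Eb\|\nabla G(\beta^S)\|^2\le\frac{24L_{\nabla G}\Delta}{T}+18\overline L_f^2\Big(\frac{L_g^2+s^2}{b}+L_{\nabla g}^2\rho+4L_g^2p\Big).\label{eq:mainG}
\end{gather}
\end{theorem}
\begin{proof}
Apply Lemma \ref{l:reuse} with $u^i=\beta^k$ for $i\in I_k$, and with
\[
a(x,\beta)=\nabla g(F(x,\beta)),\qquad\hat a(x,\beta,\Dc)=\nabla g\big(\varPsi(x,\hat\theta(\Dc,\beta))\big).
\]
Let $\Gc=\{(\Dc,\beta):2Q_c(\beta,\hat\theta(\Dc,\beta))\le\rho\}$ and $K=L_{\nabla g}$. The hypotheses follow from \eqref{eq:trunc}, Definition \ref{d:accurate}, and $\|\hat a-a\|\le2L_g\le s$. This proves \eqref{eq:mainQ}.

Given $\Dc$ and the iterations before $k$, the $b$ terms of $\tilde d^k$ are independent and identically distributed, with second moment at most $\overline L_f^2(L_g^2+s^2)$. By Lemma \ref{l:G}, the Cauchy--Schwarz inequality, and \eqref{eq:trunc}, the squared distance from their mean to $\nabla G(\beta^k)$ is at most $\overline L_f^2\min\{2L_{\nabla g}^2Q_c(\beta^k,\theta^k),4L_g^2\}$. By \eqref{eq:mainQ}, its expectation is at most $\overline L_f^2(L_{\nabla g}^2\rho+4L_g^2p)$. Lemma \ref{l:descent} now gives \eqref{eq:mainG}.
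\end{proof}

To construct accurate rules under a variance bound alone, we use pairwise truncated comparisons, in the manner of \cite{audibert,baraud}.

\begin{lemma}\label{l:select}
Let $(X_i,U_i)$, $i\le n$, be independent, not necessarily identically distributed. Suppose $\Eb[U_i\mid X_i]=m(X_i)$ and $\Eb[\|U_i-m(X_i)\|^2\mid X_i]\le c^2<\infty$. For given functions $h_1,\dots,h_J$, put
\[
D_j=\frac1n\sum_{i=1}^n\Eb\min\big\{\|h_j(X_i)-m(X_i)\|^2,c^2\big\}.
\]
An index $\hat\jmath$ can be computed from the data and $c$ such that
\[
\Pb[D_{\hat\jmath}>\rho]\le\e^{-n\rho/(1024c^2)}\qquad\text{for all }\ \rho\ge2048\min_jD_j+\frac{1024c^2\ln J}{n}.
\]
\end{lemma}
We postpone the proof to the Appendix. In the next two subsections, $T=b=\lfloor\sqrt n\rfloor$ and $s$ is chosen as in Theorem \ref{t:main}.

\subsection{Rate of convergence for linear models}
\begin{theorem}\label{t:linear}
Suppose \textup{\ref{A1}}, \textup{\ref{A2}}, \textup{\ref{B1}}, and \textup{\ref{B2}} hold for the model \eqref{eq:linear} with $\|\Phi(x)\|\le L_\varPsi$. Let $c=\max\{\sigma,2BL_\varPsi\}$ and $v=2048c^2$. There is a fitting rule for which, with an absolute constant $C$,
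\[
\Eb\|\nabla G(\beta^S)\|^2\le C\,\frac{L_{\nabla G}\Delta+\overline L_f^2(L_g^2+c^2L_{\nabla g}^2)}{\sqrt N},\qquad\Eb Q(\beta^S,\theta^S)\le\frac{Cc^2}{\sqrt N}.
\]
If, in addition, $\Eb[\e^{\langle z,f(X,Y,\beta)-F(X,\beta)\rangle}\mid X]\le\e^{\sigma^2\|z\|^2/2}$ a.s.\ for all $z$ and $\beta$, one may take for $\hat\theta(\Dc,\beta)$ the minimum-norm solution of
\begin{equation}\label{eq:LS}
\min_{\|\theta\|\le B}\ \sum_{i=1}^n\big\|f(\tilde X_i,\tilde Y_i,\beta)-\Phi(\tilde X_i)^\top\theta\big\|^2 .
\end{equation}
\end{theorem}
\begin{proof}
The null sets in the assumptions can be chosen independently of $\beta$ and $z$. To see this, start from countable dense sets of these variables, and pass to the limit using continuity in $\beta$, Fatou's lemma, and limit points of $\bar\theta(\beta)$. We may thus condition on the stored contexts $\tilde X_1,\dots,\tilde X_n$.

Write $\Phi_i=\Phi(\tilde X_i)$, $\hat\Sigma=\frac1n\sum_i\Phi_i\Phi_i^\top$, and $|w|^2=w^\top\hat\Sigma w$. We first construct a rule with $\|\hat\theta\|\le B$ such that, for each fixed $\beta\in\Bb$, the error $w=\hat\theta(\Dc,\beta)-\bar\theta(\beta)$ satisfies
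\begin{equation}\label{eq:fixed}
\Pb\big[|w|^2>t\mid\tilde X_1,\dots,\tilde X_n\big]\le\e^{-nt/(1024c^2)}\qquad\text{for all }t\ge4096c^2/\sqrt n .
\end{equation}

We use the Gaussian shift bound on packing numbers (cf.\ \cite{kuelbs}). Put $\delta^2=c^2/\sqrt n$, and let $\theta_1,\dots,\theta_J$ be points of the ball $\{\|\theta\|\le B\}$ with $|\theta_j-\theta_l|>\delta$ for $j\ne l$. Let $\gamma$ be the law $\mathcal N(0,\alpha^2I)$ with $\alpha^2=\delta^2/(8L_\varPsi^2)$, and let $A=\{z:|z|\le\delta/2\}$. Since $\operatorname{tr}\hat\Sigma\le L_\varPsi^2$, Markov's inequality gives $\gamma(A)\ge1/2$. By the symmetry of $A$,
\[
\gamma(\theta_j+A)=\e^{-\|\theta_j\|^2/(2\alpha^2)}\int_A\cosh\big(\langle\theta_j,z\rangle/\alpha^2\big)\,\gamma(dz)\ge\tfrac12\e^{-\sqrt n}.
\]
These sets are disjoint, so $\ln J\le2\sqrt n$. Greedy selection from a fixed dense sequence therefore produces a $\delta$-net of the ball in the seminorm $|\cdot|$, with $\ln J\le2\sqrt n$. Apply Lemma \ref{l:select}, with the contexts fixed, to $h_j=\Phi^\top\theta_j$ and $U_i=f(\tilde X_i,\tilde Y_i,\beta)$. As $c\ge2BL_\varPsi$, the truncation is inactive and $D_j=|\theta_j-\bar\theta(\beta)|^2$. This gives \eqref{eq:fixed}.

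We next verify \eqref{eq:fixed} for the rule \eqref{eq:LS} under the additional hypothesis. Put
\[
\xi=\sum_i\Phi_i\big(f(\tilde X_i,\tilde Y_i,\beta)-F(\tilde X_i,\beta)\big),\qquad\lambda=L_\varPsi^2\sqrt n,\qquad H=n\hat\Sigma+\lambda I .
\]
The optimality condition gives $n|w|^2\le\langle\xi,w\rangle$. Hence $w^\top Hw\le\langle\xi,w\rangle+4\lambda B^2$, and by Young's inequality $n|w|^2\le\xi^\top H^{-1}\xi+8\lambda B^2$. For every $z$ we have $\Eb\exp(\langle z,\xi\rangle/c-n|z|^2/2)\le1$. Integration over $z\sim\mathcal N(0,\lambda^{-1}I)$, as in \cite{abbasi}, yields
\[
\Eb\exp\big(\xi^\top H^{-1}\xi/(2c^2)\big)\le\det(H/\lambda)^{1/2}\le\e^{\sqrt n/2}.
\]
Thus $\Eb\exp(n|w|^2/(2c^2))\le\e^{3\sqrt n/2}$, and Markov's inequality gives \eqref{eq:fixed}.

For either rule, $2Q=w^\top\Sigma w\le|w|^2+4B^2\|\Sigma-\hat\Sigma\|$. Define
\[
\rho=8192c^2/\sqrt n+8B^2\|\Sigma-\hat\Sigma\| .
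\]
By \eqref{eq:fixed} with $t=\rho/2$, the rule is $(\rho,v)$-accurate at level $\infty$, conditionally on the stored contexts. The method does not use $\rho$, so Theorem \ref{t:main} applies conditionally, with $p\le n\e^{-\sqrt n}\le2/\sqrt n$. Since $\Eb\|\Sigma-\hat\Sigma\|^2\le L_\varPsi^4/n$, we have $\Eb\rho\le8194c^2/\sqrt n$. The expectation of \eqref{eq:mainG} is the first assertion. The second follows from \eqref{eq:mainQ}, because $2Q(\beta^k,\theta^k)\le c^2$ always.
\end{proof}

\subsection{Rate of convergence for nonlinear models}
The next theorem does not require $\varPsi$ to be differentiable.

\begin{theorem}\label{t:nonlinear}
Suppose \textup{\ref{A1}}, \textup{\ref{A2}}, \textup{\ref{B1}}, and \textup{\ref{B2}} hold. Let $c=\max\{\sigma,c_g\}$, $v=1024c^2$, and $r_N=\frac{n_\theta}{N}\ln\big(N(1+BL_\varPsi/c)\big)$. There is a fitting rule for which, with an absolute constant $C$,
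\begin{gather*}
\Eb\|\nabla G(\beta^S)\|^2\le C\Big[\frac{L_{\nabla G}\Delta}{\sqrt N}+c^2\overline L_f^2L_{\nabla g}^2\Big(\frac1{\sqrt N}+r_N\Big)\Big],\\
\Eb Q(\beta^S,\theta^S)\le C(c^2+B^2L_\varPsi^2)\,r_N .
\end{gather*}
\end{theorem}
\begin{proof}
Let $\delta=c/(L_\varPsi\sqrt n)$, and take a Euclidean $\delta$-net $\{\theta_j\}$ of the ball $\{\|\theta\|\le B\}$ with $J\le(1+2B/\delta)^{n_\theta}$ points. Apply Lemma \ref{l:select} to $h_j=\varPsi(\cdot,\theta_j)$ and $U_i=f(\tilde X_i,\tilde Y_i,\beta)$. Then $D_j=2Q_c(\beta,\theta_j)$ and $\min_jD_j\le c^2/n$. The resulting rule is $(\rho,v)$-accurate at level $c$, with
\begin{equation}\label{eq:rho}
\rho=\frac{v}{n}\big(2+\ln J+8\ln n\big).
\end{equation}
Here $\rho\le Cc^2r_N$ and $p\le1/n$. Since $2L_g\le cL_{\nabla g}$, inequality \eqref{eq:mainG} gives the first bound. By \eqref{eq:mainQ}, $2\Eb Q_c(\beta^S,\theta^S)\le\rho+c^2/n$. At the points of the net, $\|F-\varPsi\|\le2BL_\varPsi$ a.s., so $Q\le\max\{1,4B^2L_\varPsi^2/c^2\}\,Q_c$. This gives the second bound.
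\end{proof}

If \ref{A3} and \ref{A4} do hold along with \ref{B1}, Lemma \ref{l:B2} shows that $M$ enters the gradient bound only through the logarithm in $r_N$. Without \ref{B1}, they still provide an accurate rule.

\begin{lemma}\label{l:loj}
Suppose \textup{\ref{A1}--\ref{A4}} hold. There are constants $v$ and $n_0$ such that, for each $n\ge n_0$, some fitting rule is $(2/\sqrt n,v)$-accurate at level $\infty$ and always satisfies $Q(\beta,\hat\theta(\Dc,\beta))\le(n+1)^2H_0$ for $\beta\in\Bb$.
\end{lemma}
The rule is a gradient descent with median-of-means gradients; see the Appendix.

\begin{theorem}\label{t:loj}
Suppose \textup{\ref{A1}--\ref{A4}} hold, and use the rule of Lemma \ref{l:loj}. Then $\Eb V(\beta^S,\theta^S)\le C/\sqrt N$ for $N\ge2n_0$. The numbers $C$ and $n_0$ depend only on $\Delta$, $Q(\beta^0,\theta_0)$, and the constants in the assumptions.
\end{theorem}
\begin{proof}
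Theorem \ref{t:main} applies with $\rho=2/\sqrt n$ and $p=n\e^{-\sqrt n/(2v)}$. Inequality \eqref{eq:mainG} bounds the gradient term. By \eqref{eq:mainQ}, $\Eb Q(\beta^S,\theta^S)\le1/\sqrt n+(n+1)^2H_0\,p$, and $H_0=\Oc(\sqrt n)$.
\end{proof}

\subsection{A faster rate under additional smoothness}
We now add the following condition.
\begin{enumerate}[resume*=B]
\item\label{B3} The Hessian $\nabla^2g$ exists and is Lipschitz, $\Eb[L_f(X,Y)^2\mid X]\le\overline L_f^2$ a.s., and $\Eb[L_{\nabla f}(X,Y)^2]\le\overline L_{\nabla f}^2$.
\end{enumerate}
We keep \eqref{eq:step} and \eqref{eq:S}, and replace \eqref{eq:direction} by a recursive estimator of the type introduced in \cite{sarah,spider}. Noise of constant size in each value of $\nabla g$ would destroy the variance reduction. We therefore fit the difference quotient of $F$ as a second regression target, and add the noise after dividing by $\tau$.

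\begin{theorem}\label{t:vr}
Suppose \textup{\ref{A1}}, \textup{\ref{A2}}, and \textup{\ref{B1}--\ref{B3}} hold, and let $r'_N=\frac{n_\theta}N\ln\big(N(1+BL_\varPsi)\big)$. The method constructed in the proof uses at most $N$ pairs and satisfies
\[
\Eb\|\nabla G(\beta^S)\|^2\le C\big(N^{-2/3}+r'_N\big),\qquad\Eb Q(\beta^S,\theta^S)\le C(1+B^2L_\varPsi^2)\,r'_N ,
\]
where $C$ depends only on $\Delta$ and the constants in \textup{\ref{A1}}, \textup{\ref{A2}}, \textup{\ref{B1}}, and \textup{\ref{B3}}.
\end{theorem}
\begin{proof}
Let $q=\lfloor(n/2)^{1/3}\rfloor$ and $T=q^2$, so that $q\tau=\sqrt{2\Delta/L_{\nabla G}}$. The queries are the pairs $u=(\beta,\beta')\in\Bb^2$ with $\|\beta-\beta'\|\le\tau$. Iteration $k$ uses $(\beta^k,\beta^{k-1})$, where $\beta^{-1}=\beta^0$.

\emph{The fit.} For a query $u$, consider the response and the candidates
\begin{align*}
U&=\Big(f(X,Y,\beta),\ \frac{f(X,Y,\beta)-f(X,Y,\beta')}{\tau}\Big),\\
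h_{\theta,\theta'}(x)&=\Big(\varPsi(x,\theta),\ \frac{\varPsi(x,\theta)-\varPsi(x,\theta')}{\tau}\Big).
\end{align*}
The conditional mean $m(X,u)$ of $U$ equals $h_{\bar\theta(\beta),\bar\theta(\beta')}(X)$ a.s., and its second block has norm at most $\overline L_f$. The conditional variance of $U$ is at most $c^2\triangleq\sigma^2+\overline L_f^2$. Let $\theta$ and $\theta'$ range over a $\delta$-net of $\{\|\theta\|\le B\}$ with $\delta=c/(L_\varPsi(1+2/\tau)\sqrt n)$. There are $J\le(1+2B/\delta)^{2n_\theta}$ candidates, and $\min_jD_j\le c^2/n$.

Let $\hat h(\cdot,u,\Dc)$ be the candidate selected by Lemma \ref{l:select}, and let $\theta^k$ be its first parameter in iteration $k$. Define $\rho$ by \eqref{eq:rho} with $v=1024c^2$, and let $\Gc=\{(\Dc,u):D_{\hat\jmath}\le\rho\}$. Then $\rho\le Cr'_N$, and $\Pb[(\Dc,u)\notin\Gc]\le\e^{-n\rho/v}$ for every $u$.

\emph{The noisy answers.} Let $\Pi$ be the projection onto the centered ball of radius $\overline L_f$, and put
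\[
\Gamma(y,w)=\Big(\nabla g(y),\ \frac{\nabla g(y)-\nabla g(y-\tau\Pi w)}\tau\Big).
\]
The second block equals $\int_0^1\nabla^2g(y-t\tau\Pi w)\,\Pi w\,dt$, so it is bounded and Lipschitz in $y$, uniformly in $\tau$. By its definition, it is $L_{\nabla g}$-Lipschitz in $w$. Hence $\|\Gamma(z)-\Gamma(z')\|\le K\min\{\|z-z'\|,c\}$ with $K$ independent of $N$. Set $a=\Gamma(m)$, $\hat a=\Gamma(\hat h)$, and $s^2=4vK^2$. Lemma \ref{l:reuse} applies to the answers $a^i=(a^i_1,a^i_2)=\hat a(X^i,u^i,\Dc)+s\zeta^i$. With probability at least $1-1/n$, all pairs $(\Dc,u^i)$ lie in $\Gc$. Consequently,
\begin{equation}\label{eq:vr-bias}
\Eb\|\hat a(X^i,u^i,\Dc)-a(X^i,u^i)\|^2\le K^2(\rho+c^2/n)\le2K^2\rho .
\end{equation}

\emph{The directions.} Write $f^{i,k}_\beta=\nabla_\beta f(X^i,Y^i,\beta^k)$. If $q$ divides $k$, take $q^2$ new pairs and set $\tilde d^k=q^{-2}\sum_if_\beta^{i,k}a_1^i$. Otherwise take $q$ new pairs and set
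\[
\tilde d^k=\tilde d^{k-1}+\frac1q\sum_i\Big[\big(f_\beta^{i,k}-f_\beta^{i,k-1}\big)a^i_1+\tau f_\beta^{i,k-1}a^i_2\Big].
\]
This consumes at most $2q^3\le n$ pairs of the stream.

The bracket has the form $\tau A^ia^i$, with a matrix $A^i$ whose second moment, given $\Dc$ and the earlier iterations, is at most $\overline L_{\nabla f}^2+\overline L_f^2$. If $a^i$ were replaced by $a(X^i,u^i)$, the conditional mean of the bracket would be $\nabla G(\beta^k)-\nabla G(\beta^{k-1})$, by Lemma \ref{l:G}. Each recursive step thus adds two terms to $\tilde d^k-\nabla G(\beta^k)$. One is a martingale difference with second moment at most $C\tau^2/q$. The other is a bias, whose $L^2$ norm is at most $C\tau\sqrt\rho$ by \eqref{eq:vr-bias}. When $q$ divides $k$, the whole error consists of two such terms, with the bounds $C/q^2$ and $C\sqrt\rho$. Summing over at most $q$ steps, we get
\[
\Eb\|\tilde d^k-\nabla G(\beta^k)\|^2\le C\big(q^{-2}+\tau^2+(1+q\tau)^2\rho\big)\le C\big(q^{-2}+\rho\big).
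\]
Lemma \ref{l:descent} gives the first assertion. Since $2Q_c(\beta^k,\theta^k)\le D_{\hat\jmath}$, the second follows as in Theorem \ref{t:nonlinear}.
\end{proof}

\subsection{A lower bound}
Let $X$ be uniform on $\{1,\dots,d\}$, and let $Y\sim\mathcal N(m_X,1)$ given $X$. The vector $m\in\Rb^d$ is unknown and satisfies $\|m\|^2\le8d^2/N$. For $\beta\in\Rb$ and $\omega^2=12(N/d)\ln d$, define
\begin{equation}\label{eq:family}
\begin{gathered}
f(x,y,\beta)=(y+\cos\beta,\ \sin\beta),\qquad g(u)=u_2-\omega^{-2}\cos(\omega u_1),\\
\varPsi(x,\theta)=(\theta_x+\theta_{d+1},\ \theta_{d+2}).
\end{gathered}
\end{equation}
The model is linear, with $\bar\theta(\beta)=(m,\cos\beta,\sin\beta)$. For $\omega\ge1$, Assumptions \ref{A1}, \ref{A2}, \ref{B1}, and \ref{B2} hold with $B^2=1+8d^2/N$, $\Delta=4$, and all other constants at most $2$.

\begin{theorem}\label{t:lower}
There is an absolute constant $d_0$ such that, for $d\ge d_0$ and $N\ge6d\ln d$, every estimator $(\hat\beta,\hat\theta)$ based on $N$ pairs satisfies
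\[
\sup_m\Eb|G'(\hat\beta)|^2\ge\frac{d}{1728\,N\ln d},\qquad\sup_m\Eb Q(\hat\beta,\hat\theta)\ge\frac d{32N}.
\]
\end{theorem}
The proof is in the Appendix. The choice $d=\lfloor\sqrt N\rfloor$ gives $B\le3$. Hence the order $1/\sqrt N$ in Theorem \ref{t:linear} is optimal for $V$, and optimal up to a factor $\ln N$ for the gradient term alone. This holds even with one decision variable and unlimited computation. Larger values of $d$ show that the term $r_N$ in the gradient bound of Theorem \ref{t:nonlinear} is necessary up to logarithms. We make no optimality claim for Theorem \ref{t:vr}.

\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{l:select}]
By scaling, assume $c=1$. Let $\chi$ be the projection of $\Rb$ onto $[-1,1]$. It is odd and nondecreasing, and $\e^{\chi(t)}\le1+t+t^2$ for all $t$. Define
\[
\psi(u,u',y)=\chi\Big(\frac1{32}\Big\langle w,\ y-\frac{u+u'}2\Big\rangle\Big),\qquad w=\frac{u'-u}{\max\{1,\|u'-u\|\}} .
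\]
Let $U$ have mean $\mu$ and $\Eb\|U-\mu\|^2\le1$. Put $r=\min\{\|u-\mu\|,1\}$ and $r'=\min\{\|u'-\mu\|,1\}$. We claim that
\begin{equation}\label{eq:test}
\Eb\,\e^{\psi(u,u',U)}\le1+2r^2-r'^2/256 .
\end{equation}
If $r=1$, this follows from $\psi\le1$. Otherwise put $Z=\langle w,U-u\rangle-\|w\|^2/2$. Since $\langle w,u'-u\rangle\ge\|w\|^2$, we have $\psi\le\chi(Z/32)$. Moreover,
\[
\Eb Z\le\|w\|r-\tfrac12\|w\|^2\le2r^2-\tfrac38\|w\|^2,\qquad\Eb Z^2\le\|w\|^2+\big(\tfrac32\|w\|\big)^2\le4\|w\|^2 .
\]
Thus $\Eb\,\e^\psi\le1+(2r^2-\|w\|^2/4)/32$. The inequality $r'\le r+\|w\|$ gives $\|w\|^2\ge r'^2/2-r^2$, and \eqref{eq:test} follows.

Put $R_{jl}=\sum_i\psi(h_j(X_i),h_l(X_i),U_i)$, so that $R_{jl}=-R_{lj}$. Let $\hat\jmath$ be the first minimizer of $\max_lR_{jl}$, and let $j_*$ minimize $D_j$. By \eqref{eq:test} and independence, $\Eb\,\e^{R_{j_*l}}\le\exp(2nD_{j_*}-nD_l/256)$. Hence the variable $W=\max_l(R_{j_*l}+nD_l/256)$ satisfies $\Eb\,\e^W\le J\e^{2nD_{j_*}}$. Finally,
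\[
\frac{nD_{\hat\jmath}}{256}\le W+R_{\hat\jmath j_*}\le W+\max_lR_{\hat\jmath l}\le W+\max_lR_{j_*l}\le2W .
\]
Markov's inequality gives $\Pb[D_{\hat\jmath}>\rho]\le J\exp(2nD_{j_*}-n\rho/512)$, which implies the assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:loj}]
Fix $\beta\in\Bb$ and write $Q(\theta)$ for $Q(\beta,\theta)$. Recall that $Q(\theta_0)\le H_0=\Oc(\sqrt n)$. By \ref{A3}, the increment $\varPsi(X,\theta+h)-\varPsi(X,\theta)$ has norm at most $L_\varPsi\|h\|$, and it differs from its linearization by at most $L_{\nabla\varPsi}(X)\|h\|^2/2$. Expanding the square gives the local curvature bound of \cite{sr} in the form
\begin{equation}\label{eq:curv}
Q(\theta+h)\le Q(\theta)+\langle\nabla Q(\theta),h\rangle+\tfrac12\big(L_\varPsi^2+\overline L_{\nabla\varPsi}\sqrt{2Q(\theta)}\big)\|h\|^2 .
\end{equation}
Define the deterministic sequences
\[
\ell_j=\frac1M+L_\varPsi^2+\overline L_{\nabla\varPsi}\sqrt{2H_j},\quad H_{j+1}=\Big(1-\frac1{4M\ell_j}\Big)H_j,\quad m_j=\Big\lceil144ML_\varPsi^2\Big(2+\frac{\sigma_f^2}{H_j}\Big)\Big\rceil,
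\]
and let $j_*$ be the first index with $H_{j_*}\le1/\sqrt n$. There are $\Oc(1+\sqrt t)$ indices with $H_j\in(t,2t]$, and each has $m_j=\Oc(1+1/t)$. Summing over $t=2^i/\sqrt n<H_0$, $i\ge0$, we obtain $\sum_{j<j_*}m_j\le C_1\sqrt n$, with $C_1$ independent of $n$. Put $\kappa=\lfloor\sqrt n/C_1\rfloor$, and assume that $n$ is large enough for $\kappa\ge1$. In particular, $j_*\le n$.

Step $j<j_*$ takes $\kappa$ groups of $m_j$ pairs of $\Dc$ not used in the earlier steps. In each group it averages the vectors $\nabla_\theta\varPsi(X,\theta_j)\big(\varPsi(X,\theta_j)-f(X,Y,\beta)\big)$. With $r_j^2=H_j/(18M)$, it picks the first average lying within $2r_j$ of more than half of the averages, or zero if there is none (cf.\ \cite{hsu}). Let $\gamma_j$ be the projection of this vector onto the centered ball of radius $L_\varPsi\sqrt{2H_j}$, and set $\theta_{j+1}=\theta_j-\gamma_j/\ell_j$. The rule returns $\theta_{j_*}$.

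Suppose $Q(\theta_j)\le H_j$. Given the earlier steps, each average has mean $\nabla Q(\theta_j)$ and variance at most $L_\varPsi^2(\sigma_f^2+2H_j)/m_j\le r_j^2/8$. By the inequalities of Chebyshev and Hoeffding, more than half of the averages are within $r_j$ of $\nabla Q(\theta_j)$, except with probability at most $\e^{-\kappa/4}$. The chosen vector is then within $3r_j$ of $\nabla Q(\theta_j)$. So is $\gamma_j$, because $\|\nabla Q(\theta_j)\|\le L_\varPsi\sqrt{2H_j}$. Now \eqref{eq:curv} and \ref{A4} give
\[
Q(\theta_{j+1})\le Q(\theta_j)-\frac{\|\nabla Q(\theta_j)\|^2-9r_j^2}{2\ell_j}\le\Big(1-\frac1{2M\ell_j}\Big)H_j+\frac{H_j}{4M\ell_j}=H_{j+1}.
\]
Therefore $\Pb[Q(\theta_{j_*})>1/\sqrt n]\le n\e^{-\kappa/4}\le\e^{-\sqrt n/(8C_1)}$ for large $n$. This is the claimed accuracy, with $v=16C_1$.

On every outcome, each step has length at most $\sqrt{2H_0}/L_\varPsi$. As $\sqrt{2Q}$ is $L_\varPsi$-Lipschitz, $Q(\theta_{j_*})\le(n+1)^2H_0$.
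\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
We use two fuzzy hypotheses for the first bound and Assouad's method for the second; see \cite[Ch.\ 2]{tsybakov}. Put $\nu^2=d/N$, $A_s=\frac1d\sum_j\sin(\omega m_j)$, and $A_c=\frac1d\sum_j\cos(\omega m_j)$. From \eqref{eq:family},
\[
G'(\beta)=\cos\beta-\frac{\sin\beta}{\omega}\big[A_s\cos(\omega\cos\beta)+A_c\sin(\omega\cos\beta)\big].
\]
Draw a uniform sign $\iota$. Given $\iota$, draw the $m_j$ independently from the density $\varphi(t)(1+\iota\sin\omega t)$, where $\varphi$ is the density of $\mathcal N(0,\nu^2)$. The conditional means of $\sin(\omega m_j)$, $\cos(\omega m_j)$, and $m_j^2$ are $\iota(1-d^{-24})/2$, $d^{-6}$, and $\nu^2$. By the inequalities of Chebyshev and Markov, the event
\[
E=\big\{|A_s-\iota/2|\le\tfrac1{12},\ |A_c|\le\tfrac1{12},\ \|m\|^2\le8d^2/N\big\}
\]
has probability at least $7/8-\Oc(1/d)$. On $E$ we have $|G'-\gamma_\iota|\le1/(6\omega)$ everywhere, where
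\[
\gamma_{\pm}(\beta)=\cos\beta\mp\frac{\sin\beta\,\cos(\omega\cos\beta)}{2\omega}.
\]
For every $\beta$,
\[
\max_\pm|\gamma_\pm(\beta)|=|\cos\beta|+\frac{|\sin\beta\,\cos(\omega\cos\beta)|}{2\omega}\ge\frac1{3\omega}.
\]
Indeed, either $|\cos\beta|\ge1/(2\omega)$, or else $|\sin\beta|\ge\sqrt3/2$ and $\cos(\omega\cos\beta)\ge7/8$.

We next show that the data say little about $\iota$. Condition on the contexts, and let $n_j$ be the number of occurrences of $j$. Given $\iota$, the observations from different contexts are independent. Those from context $j$ have the density $1+\iota\,\Eb_\varphi[\sin(\omega m_j)\mid\text{data}]$ relative to their law under the prior $\varphi$. Under that prior, the posterior of $m_j$ is normal with variance $1/(N/d+n_j)$. Thus
\[
\big|\Eb_\varphi[\sin(\omega m_j)\mid\text{data}]\big|\le\exp\Big(-\frac{\omega^2}{2(N/d+n_j)}\Big)\le d^{-2}\qquad\text{if }n_j\le2N/d .
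\]
By Chernoff's bound, $\Pb[n_j>2N/d]\le\e^{-N/(3d)}\le d^{-2}$. The laws of the sample under the two signs are therefore within $2/d$ in total variation.

Guess $\iota$ by the sign that minimizes $|\gamma_\pm(\hat\beta)|$. The guess is wrong with probability at least $1/2-1/d$. For large $d$, with probability at least $1/4$ it is wrong and $E$ occurs. In that case $m$ is admissible and $|G'(\hat\beta)|\ge1/(6\omega)$. Some admissible $m$ thus has $\Eb|G'(\hat\beta)|^2\ge1/(144\omega^2)$, which is the first bound.

For the second bound, draw the $m_j$ independently and uniformly from $\{\pm\nu/2\}$. Reversing one sign changes the law of the sample by a Kullback--Leibler divergence of $(N/d)\nu^2/2=1/2$, hence by at most $1/2$ in total variation. The estimate $\hat m_j=\hat\theta_j+\hat\theta_{d+1}-\cos\hat\beta$ therefore satisfies $|\hat m_j-m_j|\ge\nu/2$ with probability at least $1/4$. Since $Q(\hat\beta,\hat\theta)\ge\frac1{2d}\sum_j(\hat m_j-m_j)^2$, we obtain $\Eb Q(\hat\beta,\hat\theta)\ge\nu^2/32$.
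\end{proof}

\end{document}
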